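# A Short Proof of Consistency under the Data-Driven Variance Bound for Univariate Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Biernacki and Castellan showed that the smallest gap between observations yields a lower confidence bound on the variances of a univariate Gaussian mixture, and that the maximum likelihood estimate constrained by this bound is consistent. Their consistency proof rests on a long theorem of Tanaka and Takemura. We prove both results directly, the first from one pair of observations per component and the second from one integration by parts. The convergence obtained is almost sure.

*Key words and phrases.* Gaussian mixture, constrained maximum likelihood, minimal spacing, Hellinger distance, strong consistency.

## 1 Introduction

The likelihood of a Gaussian mixture becomes arbitrarily large when one component collapses onto an observation [4]. Maximum likelihood (ML) estimation therefore needs a safeguard, such as a constraint on the ratios of the variances [7], a penalty [3], or a condition on the latent partition [10]. From the last of these, Biernacki and Castellan [1] derived a lower bound on the variances that is computed from the sample. They proved that it holds with a prescribed probability and that the resulting constrained ML estimate is consistent.

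Their consistency proof is a reduction to the theorem of [11] on deterministic bounds $\exp(-n^\delta)$, $0<\delta<1$, and the difficulty lies in that theorem. Its proof dominates the components by step functions, splits the parameter space according to the way each component degenerates, covers the pieces by finitely many sets, and applies Wald's theorem to the compact part. For penalized likelihoods, [3] and the streamlined account [2] combine a Wald-type argument with uniform counts of observations in short intervals. Sieve methods [see 6] require bracketing entropy estimates on bounded parameter sets.

The present work replaces this machinery by one deterministic inequality, valid on the whole parameter space. The method is borrowed from Pal, Woodroofe and Meyer [9, Section 3], who proved Hellinger consistency for *unimodal* densities by adding a constant inside the logarithm and integrating by parts. We observe that, for a mixture, the variation of this logarithm can be bounded one component at a time. Under the constraint of [1] it is then only $O(\log n)$, wherever the means are. Apart from textbook facts, we use only the Dvoretzky–Kiefer–Wolfowitz inequality on the empirical distribution function.

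Section 2 fixes the notation. Section 3 states the two results of [1] and explains the arguments, and Section 4 discusses their scope. Complete proofs are in Appendices A and B.

## 2 Setting up the mixture and its latent partition

### 2.1 Model and likelihood

Write $\phi(\cdot;\mu,\sigma^2)$ for the density of $\mathcal N(\mu,\sigma^2)$. For a fixed number $g$ of components, let $\Theta$ be the set of all $\boldsymbol\theta=(\pi_k,\mu_k,\sigma_k^2)_{1\le k\le g}$ with $\pi_k>0$, $\sum_k\pi_k=1$, $\mu_k\in\mathbb R$ and $\sigma_k>0$, and put

$$f(\cdot;\boldsymbol\theta)=\sum_{k=1}^g\pi_k\,\phi(\cdot;\mu_k,\sigma_k^2).$$

The observations $X_1,X_2,\dots$ are i.i.d. with density $f_0=f(\cdot;\boldsymbol\theta^0)$, where $\boldsymbol\theta^0=(\pi_{0k},\mu_{0k},\sigma_{0k}^2)_k\in\Theta$. The likelihood of $\mathbf X=(X_1,\dots,X_n)$ is $L(\boldsymbol\theta;\mathbf X)=\prod_{i=1}^n f(X_i;\boldsymbol\theta)$. Throughout, $n\ge 2g$.

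Let $F_0$ and $F_n$ be the true and the empirical distribution functions. We use the minimal spacing, the Kolmogorov distance and the squared Hellinger distance:

$$\Delta_n=\min_{1\le i<j\le n}|X_i-X_j|,\qquad D_n=\sup_t|F_n(t)-F_0(t)|,$$

$$H^2(\boldsymbol\theta)=\int\Big(\sqrt{f(\cdot;\boldsymbol\theta)}-\sqrt{f_0}\Big)^2=2-2\int\sqrt{f(\cdot;\boldsymbol\theta)\,f_0}.$$

### 2.2 Conditioning on the latent partition

Each $X_i$ carries an unobserved label $Z_i$, equal to $k$ with probability $\pi_{0k}$. The pairs $(X_i,Z_i)$ are independent, and $X_i$ has law $\mathcal N(\mu_{0k},\sigma_{0k}^2)$ given $Z_i=k$. As in [10, 1], consider the event

$$\mathcal Z^*=\{\text{each of }1,\dots,g\text{ occurs at least twice among }Z_1,\dots,Z_n\}.$$

It has positive probability because $n\ge2g$.

## 3 Two properties of the data-driven bound

### 3.1 Obtaining the bound from one pair per component

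Fix $\alpha\in(0,1)$, set $p=(1-\alpha)^{1/g}$, and let $\chi^2_\lambda(p)$ be the $p$-quantile of the chi-square law with $\lambda$ degrees of freedom. The bound of [1] is

$$B_n^*(\alpha)=\frac{\Delta_n^2}{2q_n},\qquad q_n=\chi^2_{n-2g+1}(p).$$

All that we need to know about $q_n$ is

$$0<\chi^2_1(p)\le q_n\le\frac{n}{1-p}.\tag{1}$$

The lower bound holds because chi-square laws increase stochastically with the degrees of freedom. The upper bound is Markov's inequality, $1-p\le(n-2g+1)/q_n$.

**Proposition 1.** *For every $\boldsymbol\theta^0\in\Theta$ and $\alpha\in(0,1)$,*

$$\mathbb P\big(\sigma_{0k}^2>B_n^*(\alpha)\text{ for all }k=1,\dots,g\ \big|\ \mathcal Z^*\big)\ge1-\alpha.$$

The proof is in Appendix A. Like that of [1], it conditions on the labels. It then keeps only two observations from each component, so no comparison of empirical variances is needed.

### 3.2 Deducing consistency from one inequality

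The constrained parameter set is

$$\Theta_n^*(\alpha)=\{\boldsymbol\theta\in\Theta:\ \sigma_k^2\ge B_n^*(\alpha)\text{ for all }k\}.$$

**Proposition 2.** *Let $\alpha\in(0,1)$, and let the $g$ true components $(\mu_{0k},\sigma_{0k}^2)$ be distinct. With probability one, $L(\cdot;\mathbf X)$ attains its maximum on $\Theta_n^*(\alpha)$ for every $n$, and every sequence of maximizers $\hat{\boldsymbol\theta}_n^*(\alpha)$ converges to $\boldsymbol\theta^0$ up to a permutation of the labels. In particular, the constrained ML estimate converges in probability.*

The proof is in Appendix A. Its core is Lemma 1: any $\boldsymbol\theta$ that is at least as likely as $\boldsymbol\theta^0$ satisfies

$$H^2(\boldsymbol\theta)\le 2D_n\sum_{k=1}^g\log\Big(1+\frac n{\sigma_k}\Big)+R_n,$$

where $R_n$ does not depend on $\boldsymbol\theta$ and tends to $0$. The constraint makes each logarithm $O(\log n)$, while $D_n$ decreases like a power of $n$.

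**Remarks**

- Distinctness of the true components is implicit in [1], being a hypothesis of the theorem of [11] used there. It cannot be dropped, since weight can be moved between two equal components without changing the law of the data. Our proof that $H^2(\hat{\boldsymbol\theta}_n^*(\alpha))\to0$ does not use it.

- The proofs use $q_n$ only through (1). Both propositions therefore remain true with $\chi_1^2(p)$ in place of $q_n$, which enlarges the bound by a factor of order $n$.

## 4 Discussion

The simplification comes from the order of the steps. A Wald-type proof must exclude each kind of degenerate parameter by a probabilistic estimate. Here the fitted density is shown to converge first, and randomness enters only through $\Delta_n$, $D_n$ and one sample mean. Degenerate components are handled afterwards, in a deterministic limit where they vanish.

We do not recover the whole theorem of [11]. Applied directly, Lemma 1 handles the bounds $\exp(-n^\delta)$ only for $\delta<1/2$, whereas [11] reaches every $\delta<1$ and covers other location-scale families. That generality is not needed for Proposition 2, because $B_n^*(\alpha)$ is only polynomially small. The integration by parts is one-dimensional, so the multivariate problem raised in [1] would need a further argument.

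## A Proofs of propositions

**Proof of Proposition 1.** Condition on any sequence of labels in $\mathcal Z^*$, and let $i_k<j_k$ be the first two indices with label $k$. The $g$ variables $(X_{i_k}-X_{j_k})^2/(2\sigma_{0k}^2)$ are independent and chi-square with one degree of freedom. With probability $p^g=1-\alpha$ they are all smaller than $\chi_1^2(p)$. In that case, by (1),

$$\sigma_{0k}^2>\frac{(X_{i_k}-X_{j_k})^2}{2\chi_1^2(p)}\ge\frac{\Delta_n^2}{2q_n}=B_n^*(\alpha)\qquad\text{for all }k.$$

Averaging over the label sequences in $\mathcal Z^*$ gives the result. □

**Proof of Proposition 2.** Almost surely there are no ties, so $B_n^*(\alpha)>0$ and maximizers exist by Lemma 3.

Let $M=\sup f_0$. For $i\ne j$, conditioning on $X_j$ gives $\mathbb P(|X_i-X_j|<t)\le2Mt$. Summing over pairs, as in [1], we get

$$\mathbb P(\Delta_n<n^{-4})\le Mn^{-2}.$$

The Dvoretzky–Kiefer–Wolfowitz inequality [5, 8] states that $\mathbb P(D_n>t)\le2e^{-2nt^2}$ for any i.i.d. real sample and any $t>0$. Hence

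$$\mathbb P\big(D_n>\sqrt{(\log n)/n}\big)\le2n^{-2}.$$

Both bounds are summable. Also $\Delta_n\to0$ almost surely, because infinitely many observations fall in $[0,1]$. By the Borel–Cantelli lemma and (1), almost surely, for all large $n$,

$$D_n\le\sqrt{(\log n)/n}\qquad\text{and}\qquad n^{-10}\le B_n^*(\alpha)\le\min_k\sigma_{0k}^2.$$

For such $n$ we have $\boldsymbol\theta^0\in\Theta_n^*(\alpha)$. Thus every maximizer is at least as likely as $\boldsymbol\theta^0$, and its standard deviations are at least $n^{-5}$. Lemma 1 gives, almost surely,

$$H^2\big(\hat{\boldsymbol\theta}_n^*(\alpha)\big)\le2g\sqrt{\frac{\log n}{n}}\,\log(1+n^6)+R_n\longrightarrow0,$$

and Lemma 2 completes the proof. □

## B Lemmas

The first lemma adapts Lemmas 1 and 2 and Theorem 3.1 of [9] to mixtures. The added step is (2).

**Lemma 1.** *Every $\boldsymbol\theta\in\Theta$ with $L(\boldsymbol\theta;\mathbf X)\ge L(\boldsymbol\theta^0;\mathbf X)$ satisfies*

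$$H^2(\boldsymbol\theta)\le2D_n\sum_{k=1}^g\log\Big(1+\frac n{\sigma_k}\Big)+R_n,$$

*where*

$$R_n=\int f_0\log f_0-\frac1n\sum_{i=1}^n\log f_0(X_i)+\frac2{\sqrt n}\int\sqrt{f_0}$$

*tends to $0$ almost surely.*

*Proof.* Since $f_0$ is a finite Gaussian mixture, $\sqrt{f_0}$ is integrable and $|\log f_0(x)|=O(1+x^2)$. So $R_n\to0$ by the strong law of large numbers.

Write $u_k=\pi_k\phi(\cdot;\mu_k,\sigma_k^2)$, $f=\sum_ku_k$ and $h=\log(f+1/n)$. Because $f\ge u_k$,

$$|h'|\le\sum_{k=1}^g\frac{|u_k'|}{u_k+1/n}=\sum_{k=1}^g\Big|\big(\log(1+nu_k)\big)'\Big|.\tag{2}$$

The function $\log(1+nu_k)$ increases from $0$ to a maximum of at most $\log(1+n/\sigma_k)$ and then decreases to $0$. Hence $\int|h'|\le2\sum_k\log(1+n/\sigma_k)$. Integration by parts (Koksma's inequality) now gives

$$\frac1n\sum_{i=1}^nh(X_i)-\int hf_0=\int(F_0-F_n)\,h'\le2D_n\sum_{k=1}^g\log\Big(1+\frac n{\sigma_k}\Big).\tag{3}$$

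There is no boundary term, because $h$ is bounded and $F_0-F_n$ vanishes at $\pm\infty$.

Next, the inequalities $\log y\le2(\sqrt y-1)$ and $\sqrt{a+b}\le\sqrt a+\sqrt b$ give

$$\int hf_0-\int f_0\log f_0\le2\int\sqrt{(f+1/n)f_0}-2\le-H^2(\boldsymbol\theta)+\frac2{\sqrt n}\int\sqrt{f_0}.\tag{4}$$

Add (3) and (4). The claim follows, since by hypothesis

$$\sum_ih(X_i)\ge\sum_i\log f(X_i)\ge\sum_i\log f_0(X_i).\qquad\square$$

The second lemma combines a standard subsequence argument, also used in [11], with the tail comparison behind Teicher's identifiability theorem [12].

**Lemma 2.** *Suppose that the true components are distinct. If $\boldsymbol\theta_n\in\Theta$ and $H^2(\boldsymbol\theta_n)\to0$, then $\boldsymbol\theta_n\to\boldsymbol\theta^0$ up to a permutation of the labels.*

*Proof.* It suffices to show that every subsequence has a further subsequence converging to a relabelling of $\boldsymbol\theta^0$. Since $\sqrt{f(\cdot;\boldsymbol\theta_n)}\to\sqrt{f_0}$ in $L^2$, we can extract one along which $f(\cdot;\boldsymbol\theta_n)\to f_0$ almost everywhere and every coordinate of $\boldsymbol\theta_n$ converges in $[-\infty,+\infty]$. Call the limits $\bar\pi_k,\bar\mu_k,\bar\sigma_k^2$, and let $K$ be the set of $k$ with $\bar\mu_k\in\mathbb R$ and $0<\bar\sigma_k^2<\infty$.

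The inequality $e^{-y}\le1/(1+y)$ for $y\ge0$ gives

$$\phi(x;\mu,\sigma^2)\le\frac{\sigma}{\sigma^2+(x-\mu)^2}.$$

The right side tends to $0$ if $\sigma\to\infty$, if $|\mu|\to\infty$, or if $\sigma\to0$ and $\mu$ has a limit other than $x$. So the components outside $K$ tend to $0$ almost everywhere, and

$$\sum_{k=1}^g\pi_{0k}\,\phi(\cdot;\mu_{0k},\sigma_{0k}^2)=\sum_{k\in K}\bar\pi_k\,\phi(\cdot;\bar\mu_k,\bar\sigma_k^2)\tag{5}$$

almost everywhere, hence everywhere by continuity.

Distinct Gaussian densities are linearly independent. Indeed, in a combination with nonzero coefficients, take the terms of largest variance and, among them, the one of largest mean. It dominates all the others as $x\to+\infty$, so the combination is not zero.

Each of the $g$ distinct true components must therefore occur on the right of (5), which has at most $g$ terms. Thus $K=\{1,\dots,g\}$, each true component occurs exactly once, and its weights on the two sides agree. □

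The last lemma only checks that the estimate exists, which [1] takes for granted.

**Lemma 3.** *For every $b>0$, $L(\cdot;\mathbf X)$ attains its maximum on $\{\boldsymbol\theta\in\Theta:\sigma_k^2\ge b\text{ for all }k\}$.*

*Proof.* Allow zero weights for the moment, and let $r$ be the length of $I=[\min_iX_i,\max_iX_i]$. Move each $\mu_k$ to the nearest point of $I$, then lower to $\max(b,r^2)$ any variance exceeding that value. Neither step decreases the likelihood, the second because $v\mapsto\phi(x;\mu,v)$ decreases for $v\ge(x-\mu)^2$. The problem is thus to maximize a continuous function on a compact set, and a maximizer exists. If one of its components has weight zero, replace it by a copy of a component of positive weight and split that weight between the two. This leaves the density unchanged, and repeating it makes all weights positive. □
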